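\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The price of independence in cross-classified sampling under a Gaussian two-way model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
{\large\bf Abstract}
\end{center}

A cross-classified sample is the product of two independent samples. We study how far the variance of the Horvitz-Thompson estimator can be reduced when the two fixed-size designs are chosen with full knowledge of a population generated by the Gaussian two-way random effects model. For inclusion probabilities set in advance, we prove a finite-sample lower bound which holds for all designs at once. We then find the asymptotically optimal variance of self-weighting designs. For $n\times n$ samples from an $N\times N$ population, with $K=N/n$ an integer and $\sqrt N\ll n\ll N$, it is the fraction $\varepsilon\le1$ of the usual interaction variance given by
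$$\varepsilon-1-\log\varepsilon=2L\,\frac{\log K}{K},$$
where $L\ge2$ is the largest design effect tolerated on other variables. If $n^2\log N\ll N$, no self-weighting design reduces the interaction variance to first order, whatever its design effect. The obstacle is independence: with two dependent samples, the variance is negligible in comparison and the worst-case design effect tends to one as $n,K\to\infty$.

\medskip
\noindent{\bf Some key words:} balanced sampling, design effect, Horvitz-Thompson estimator, interaction, lower bound, second moment method, two-stage sampling.

\medskip
\noindent{\bf Short title:} The price of independence

\section{Introduction}

In the French childhood survey ELFE, one sample of days was used in all the selected maternities. In some price surveys, one sample of products is used in all the selected outlets. When the two samples are independent, the design is known as Cross-Classified Sampling (CCS). Ohlsson (1996) split the variance of the Horvitz-Thompson (HT) estimator into two marginal terms and an interaction term. Skinner (2015) treated several particular designs, and Juillard, Chauvet and Ruiz-Gazen (2017) developed the theory for an arbitrary pair of designs. They also found that CCS is usually less efficient than two-stage sampling, and illustrated the loss under a Gaussian model with two crossed random factors. Rubin and Chauvet (2024) cover any number of dimensions. These works take the designs as given. The marginal terms can be reduced by stratification or by balanced sampling (Deville and Till\'e, 2004), and it is natural to ask whether a good pair of designs can remove the interaction term as well.

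For a single population, much is known about the gain on known variables which is compatible with a given worst-case variance. This criterion goes back to Efron (1971). Harshaw et al.\ (2024) give a design achieving a near-optimal compromise, together with lower bounds. Turner et al.\ (2020) determine, by first and second moment calculations, the order of the best balance of Gaussian vectors achievable by a single assignment. For two crossed populations, Tian et al.\ (2026) use cell-level covariates at the estimation stage, under two independent complete randomizations. We are not aware of an earlier result on the best balance achievable by a product of two designs. The difficulty is specific to products: the sample of days has to suit most of the samples of maternities that might have been drawn.

In the present paper, we solve this problem asymptotically under the model of Juillard et al.\ (2017), for self-weighting fixed-size designs with small sampling fractions and comparable sample sizes. Theorem~\ref{thm:lower} is a finite-sample lower bound, valid for any inclusion probabilities set in advance. Theorem~\ref{thm:sharp} shows that, under the growth conditions (H1) and (H2) below, it gives the exact optimal variance for a prescribed worst-case design effect. The matching designs are obtained by an existence proof. In this regime, balancing even one cell-level variable to any fixed degree forces an unbounded design effect on some other variable. Theorem~\ref{thm:dep} shows that the obstacle disappears if the days may be stratified after the maternities have been drawn. Proofs are given in the Appendix.

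\section{Cross-classified designs with auxiliary information}

\subsection{Notations and variance decomposition}

Let $U_M$ be a population of $N_M$ maternities and $U_D$ a population of $N_D$ days. Samples $S_M$ and $S_D$, of fixed sizes $n_M<N_M$ and $n_D<N_D$, are drawn independently by designs $p_M$ and $p_D$ with positive inclusion probabilities $\pi_i^M$ and $\pi_k^D$. Put
$$x_i=\frac{1\{i\in S_M\}}{\pi_i^M}-1,\qquad y_k=\frac{1\{k\in S_D\}}{\pi_k^D}-1,$$
and let $\Sigma_M=E_p(xx^\top)$ and $\Sigma_D=E_p(yy^\top)$, where $E_p$ is the design expectation. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

For an array $Y=(Y_{ik})$, the HT estimator of the total is $\hat t_Y=(\one+x)^\top Y(\one+y)$. Its error is the sum of the uncorrelated terms $x^\top Y\one$, $\one^\top Yy$ and $x^\top Yy$. This gives Ohlsson's decomposition
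\begin{equation}\label{eq:dec}
V_p(\hat t_Y)=V_M+V_D+V_3,
\end{equation}
where
$$V_M=\one^\top Y^\top\Sigma_MY\one,\qquad V_D=\one^\top Y\Sigma_DY^\top\one,\qquad V_3=\tr(\Sigma_MY\Sigma_DY^\top).$$

Let $K_M=N_M/n_M$ and $K_D=N_D/n_D$. The design is called self-weighting if $\pi_i^M=1/K_M$ and $\pi_k^D=1/K_D$ for all $i$ and $k$. In that case $x$ is orthogonal to $\one$ and $|x|^2=\tr\Sigma_M=N_M(K_M-1)$, and likewise for $y$.

\subsection{Worst-case design effect}

Let SI$^2$ be the product of two simple random samplings without replacement, of sizes $n_M$ and $n_D$. For a design $p$ which gives every cell the probability $1/(K_MK_D)$, we define $L(p)$ as the smallest $L$ such that
$$V_p(\hat t_X)\le L\,V_{\mathrm{SI}^2}(\hat t_X)\quad\text{for every array }X.$$
For a self-weighting CCS design,
\begin{equation}\label{eq:L}
L(p)=L_ML_D,\qquad\text{where}\quad L_M=\frac{(N_M-1)\|\Sigma_M\|}{\tr\Sigma_M}\ge1
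\end{equation}
and $L_D$ is defined similarly. Indeed, under simple random sampling $\Sigma_M$ is $\tr\Sigma_M/(N_M-1)$ times the projector on $\one^\perp$. Each term of (\ref{eq:dec}) is thus at most $L_ML_D$ times its value under SI$^2$. Equality holds for the array $ef^\top$, where $e$ and $f$ are leading eigenvectors of $\Sigma_M$ and $\Sigma_D$. If $K_M,K_D\ge2$, assumption H3 of Juillard et al.\ (2017) on the second-order inclusion probabilities implies that $L(p)$ is bounded.

We also use the degrees of freedom of a design, in the sense of Satterthwaite (1946):
$$\nu_M=\frac{(\tr\Sigma_M)^2}{\tr(\Sigma_M^2)},\qquad \nu_D=\frac{(\tr\Sigma_D)^2}{\tr(\Sigma_D^2)}.$$
We always have $\nu_M\ge\tr\Sigma_M/\|\Sigma_M\|$. For a self-weighting design, $\|\Sigma_M\|\le N_M$, because
$$E_p\Big(K_M\sum_{i\in S_M}c_i\Big)^2\le K_M^2n_M\,E_p\sum_{i\in S_M}c_i^2=N_M|c|^2 .$$
Hence
\begin{equation}\label{eq:nu}
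\nu_M\ge\max\Big(\frac{N_M-1}{L_M},\ K_M-1\Big),
\end{equation}
and similarly for $\nu_D$.

\subsection{The superpopulation model}

As in Juillard et al.\ (2017), the population is generated by
\begin{equation}\label{eq:model}
Y_{ik}=\mu+\sigma_MU_i+\sigma_DV_k+\sigma_EW_{ik},
\end{equation}
with independent standard normal variables $U_i$, $V_k$ and $W_{ik}$. The parameters are fixed, and $\sigma_E>0$. Expectation under the model is denoted by $E_m$, and the probabilities in our theorems refer to the model.

The inclusion probabilities are set first. The whole array $Y$ is then revealed, and the designs may depend on it in any way. One may think of $Y$ as an auxiliary variable known for every cell, for instance from a past census. If the variable of interest is $Y$ plus an independent white noise, its anticipated variance is $V_p(\hat t_Y)$ plus a term depending on the design only through the inclusion probabilities.

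Our benchmark is
$$v_0=\sigma_E^2\,\tr\Sigma_M\,\tr\Sigma_D=\sigma_E^2\sum_{i\in U_M}\Big(\frac1{\pi_i^M}-1\Big)\sum_{k\in U_D}\Big(\frac1{\pi_k^D}-1\Big).$$
In the self-weighting case, $v_0=\sigma_E^2N_MN_D(K_M-1)(K_D-1)$. It is then the value of $E_m(V_3)$ under SI$^2$, and under any other CCS design chosen without looking at $Y$.

\section{The smallest attainable variance}

\subsection{A finite-sample lower bound}

For $\lambda\ge0$, let $\psi(\lambda)$ be the solution $\varepsilon\in(0,1]$ of
\begin{equation}\label{eq:psi}
\varepsilon-1-\log\varepsilon=2\lambda,
\end{equation}
and put $\psi(\infty)=0$. Being the inverse of a convex decreasing function, $\psi$ is convex and decreasing, and $\psi(0)=1$. Let
$$h_M=\log\binom{N_M}{n_M}\le n_M\log(eK_M),\qquad h_D=\log\binom{N_D}{n_D}\le n_D\log(eK_D).$$

\begin{thm}\label{thm:lower}
Fix the sample sizes, the inclusion probabilities and $t>0$. Under model (\ref{eq:model}), with probability at least $1-(e^t-1)^{-2}$, all CCS designs with these sizes and inclusion probabilities satisfy
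\begin{equation}\label{eq:lower}
V_p(\hat t_Y)\ \ge\ V_3\ \ge\ v_0\,\psi\left(\left\{\Big(\frac{h_M+t}{\nu_D}\Big)^{1/3}+\Big(\frac{h_D+t}{\nu_M}\Big)^{1/3}\right\}^3\right).
\end{equation}
\end{thm}

The ratio $h_D/\nu_M$ has a simple meaning. Seen from the days, the single variable $Y$ acts as $\nu_M$ balancing variables, and only $e^{h_D}$ samples are available to balance them. Since $\nu_M\ge K_M-1$ for any self-weighting design, small samples leave no room for improvement at all.

\begin{cor}\label{cor:small}
Suppose that
$$\frac{n_Mn_D\log(eK_D)}{N_M-n_M}\to0\qquad\text{and}\qquad\frac{n_Mn_D\log(eK_M)}{N_D-n_D}\to0.$$
Then, under model (\ref{eq:model}), the minimum of $V_3$ over all self-weighting CCS designs is at least $\{1-o_P(1)\}v_0$.
\end{cor}

No restriction on the design effect is made here. For an $n\times n$ sample from an $N\times N$ population, the conditions hold if $n^2\log N=o(N)$.

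\subsection{The optimal variance for a given design effect}

We consider a sequence of populations and use the following assumptions.
\begin{itemize}
\item[H1:] $K_M$ and $K_D$ are integers at least equal to $2$, $n_M$ and $n_D$ tend to infinity, and $n_M/n_D$ is bounded away from $0$ and $\infty$.
\item[H2:] $K_M$ and $K_D$ tend to infinity, $K_M=o(n_M)$, $K_D=o(n_D)$, and
$$\rho=\max\Big(\frac{n_D\log K_D}{N_M},\ \frac{n_M\log K_M}{N_D}\Big)\to0.$$
\end{itemize}
In the square case, $\rho=(\log K)/K$, and these assumptions say that $n$ divides $N$ and $\sqrt N\ll n\ll N$. Let $V^*(L)$ be the minimum of $V_p(\hat t_Y)$ over the self-weighting CCS designs with $L(p)\le L$.

\begin{thm}\label{thm:sharp}
Suppose that model (\ref{eq:model}) and assumptions (H1) and (H2) hold. Let $L\ge2$ vary along the sequence in such a way that $L\rho\to\lambda\in[0,\infty]$. Then
$$V^*(L)/v_0\ \longrightarrow\ \psi(\lambda)\qquad\text{in probability.}$$
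\end{thm}

The designs which attain the limit for $0<\lambda<\infty$ are asymmetric, even for a square population. In one dimension, the units are drawn in clusters of size about $L$, which divides the degrees of freedom by $L$. The other dimension does the balancing, with a design effect close to one. The next proposition shows that this is possible, and is the main step of the proof.

Consider $n$ strata of $K$ units, and the set $\mathcal S$ of samples with one unit per stratum. Let $H\subset\mathbb R^{nK}$ be the space of vectors which sum to zero in each stratum, and let $R=n(K-1)$ be its dimension. For $s\in\mathcal S$ with indicator vector $\one_s$, define the unit vector
$$u_s=\frac{\one_s-K^{-1}\one}{\sqrt{n(1-1/K)}}\in H.$$
For a design $p$ on $\mathcal S$, put $m(p)=E_p(u_s)$ and $B(p)=R\,E_p(u_su_s^\top)$. Thus $p$ is self-weighting if and only if $m(p)=0$. We identify $H$ with $\mathbb R^R$ through an orthonormal basis. The uniform design $p_0$ on $\mathcal S$ has $m(p_0)=0$ and $B(p_0)=I$.

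\begin{prop}\label{prop:bal}
Suppose that $n,K\to\infty$, $K=o(n)$ and $(n\log K)/d\to\lambda\in(0,\infty)$. Let $G$ be a $d\times R$ matrix of independent standard normal variables, and let $\delta>0$. With probability tending to one, there exists a design $p$ on $\mathcal S$ such that
$$m(p)=0,\qquad\|B(p)\|\le1+\delta,\qquad E_p|Gu_s|^2\le\{\psi(\lambda)+\delta\}\,d.$$
\end{prop}

The proof starts with a second moment calculation. This method is used by Turner et al.\ (2020) and, with one column chosen in each block of a Gaussian matrix, by Venkataramanan et al.\ (2014). It provides well balanced samples, but neither exact inclusion probabilities nor the bound on $\|B(p)\|$. We obtain these two properties from minimax duality and the transportation inequality of Talagrand (1996).

\subsection{Comparison with dependent samples and with two-stage sampling}

By \emph{ordered stratification} on a variable $z$, we mean the following design: the $nK$ units are sorted by $z$ and cut into $n$ consecutive strata of size $K$, and one unit is drawn uniformly and independently in each stratum.

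Let $p^\dagger$ be the design in which $S_M$ is drawn by ordered stratification on the row means of $Y$, and $S_D$ is then drawn by ordered stratification on
$$z_k=\frac1{n_M}\sum_{i\in S_M}Y_{ik}.$$
This is in the spirit of double sampling for stratification (Neyman, 1938). The sample is still a rectangle $S_M\times S_D$, every cell has the probability $1/(K_MK_D)$, and the estimator is unchanged.

\begin{thm}\label{thm:dep}
Under model (\ref{eq:model}) and assumption (H1),
$$E_m\{V_{p^\dagger}(\hat t_Y)\}=o(v_0)\qquad\text{and}\qquad L(p^\dagger)\le\frac{K_MK_D}{(K_M-1)(K_D-1)}.$$
The expected variance is also $o(v_0)$ for the two-stage design with the same first stage, in which the days for maternity $i$ are drawn by ordered stratification on $(Y_{ik})_{k\in U_D}$.
\end{thm}

Under (H1) and (H2), a self-weighting CCS design reaches a variance $o_P(v_0)$ only if $L\rho\to\infty$, whereas $p^\dagger$ does so with $L(p^\dagger)\to1$. Under (H1) and the conditions of Corollary~\ref{cor:small}, the best of all self-weighting CCS designs is worse than $p^\dagger$, and than two-stage sampling, by a factor tending to infinity.

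\section{Numerical illustration}

Table~\ref{tab:psi} is computed from (\ref{eq:psi}). In the square case, bringing the variance down to $v_0/2$ asymptotically requires a worst-case design effect of about $0.097\,K/\log K$.

\begin{table}[h]
\centering
\begin{tabular}{l|ccccc}
\hline
Limit of $V^*(L)/v_0$ & 0.90 & 0.75 & 0.50 & 0.25 & 0.10\\
Limit of $L\rho$ & 0.0027 & 0.019 & 0.097 & 0.318 & 0.701\\
\hline
\end{tabular}
\caption{Design effect required for a given variance}\label{tab:psi}
\end{table}

Theorem~\ref{thm:lower} can also be used directly. Take $N_M=N_D=10^5$, $n_M=n_D=50$ and $t=5$. If $L(p)\le2$, then $L_M^{1/3}+L_D^{1/3}\le1+2^{1/3}$, and by (\ref{eq:nu}) the argument of $\psi$ in (\ref{eq:lower}) is below $0.051$. With probability above $0.9999$, every such self-weighting design has a variance larger than $0.61\,v_0$. The phenomenon concerns small sampling fractions. With the sizes used by Juillard et al.\ (2017) for ELFE, namely $287$ maternities out of $544$ and $25$ days out of $365$, the bound is below $0.001\,v_0$ and is not informative.

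\section{Conclusion}

Under the Gaussian two-way model and assumptions (H1) and (H2), the optimal variance of self-weighting CCS designs is governed by the single quantity $L\rho$. When the design effect is bounded, stratifying each dimension on its own margin is asymptotically optimal, and knowing the individual cells brings no further gain. If such knowledge is to be used at the design stage, the two samples should be made dependent.

These results concern the HT estimator with inclusion probabilities set in advance. They do not limit what regression or calibration can achieve at the estimation stage. The exact optimum for fixed sampling fractions remains open, as does the existence of a fast algorithm for the designs of Proposition~\ref{prop:bal}.

\section{Bibliography}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em}
\item Deville, J.-C. and Till\'e, Y. (2004). Efficient balanced sampling: the cube method. Biometrika, 91, 893-912.
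\item Efron, B. (1971). Forcing a sequential experiment to be balanced. Biometrika, 58, 403-417.
\item Harshaw, C., S\"avje, F., Spielman, D.A. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram-Schmidt Walk design. Journal of the American Statistical Association, 119. arXiv:1911.03071.
\item Juillard, H., Chauvet, G. and Ruiz-Gazen, A. (2017). Estimation under cross-classified sampling with application to a childhood survey. Journal of the American Statistical Association, 112, 850-858. arXiv:1511.00507.
\item Ledoux, M. and Talagrand, M. (1991). Probability in Banach Spaces. Berlin, Springer.
\item Neyman, J. (1938). Contribution to the theory of sampling human populations. Journal of the American Statistical Association, 33, 101-116.
\item Ohlsson, E. (1996). Cross-classified sampling. Journal of Official Statistics, 12, 241-251.
\item Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. S\'eminaire d'Analyse Fonctionnelle 1980-1981, \'Ecole Polytechnique.
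\item R\'enyi, A. (1953). On the theory of order statistics. Acta Mathematica Academiae Scientiarum Hungaricae, 4, 191-231.
\item Rubin, J. and Chauvet, G. (2024). Asymptotic properties of cross-classified sampling designs. Preprint hal-04579261.
\item Satterthwaite, F.E. (1946). An approximate distribution of estimates of variance components. Biometrics Bulletin, 2, 110-114.
\item Sion, M. (1958). On general minimax theorems. Pacific Journal of Mathematics, 8, 171-176.
\item Skinner, C.J. (2015). Cross-classified sampling: some estimation theory. Statistics and Probability Letters, 104, 163-168.
\item Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. Geometric and Functional Analysis, 6, 587-600.
\item Tian, P., Liu, J., Shi, L. and Ding, P. (2026). Causal inference in two-sided randomization designs: factorial regression, two-way clustering, and covariate adjustment. arXiv:2609.22761.
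\item Turner, P., Meka, R. and Rigollet, P. (2020). Balancing Gaussian vectors in high dimension. Proceedings of the 33rd Conference on Learning Theory.
\item Venkataramanan, R., Joseph, A. and Tatikonda, S. (2014). Lossy compression via sparse linear regression: performance under minimum-distance encoding. IEEE Transactions on Information Theory, 60, 3254-3264.
\end{list}

\section{Appendix}

\subsection*{Two lemmas}

\begin{lem}\label{lem:tail}
Let $q_1,\dots,q_J\ge0$ satisfy $\sum q_j=1$ and $\sum q_j^2=1/r$. Then
\begin{equation}\label{eq:jensen}
\prod_j(1+\theta q_j)\ge(1+\theta/r)^r\qquad\text{for all }\theta\ge0.
\end{equation}
If $\xi$ is a Gaussian vector with any mean, whose covariance matrix has eigenvalues $q_j$, then $P\{|\xi|^2\le\psi(z/r)\}\le e^{-z}$ for all $z\ge0$.
\end{lem}

\begin{proof}
The function $q\mapsto q^{-1}\log(1+\theta q)=\int_0^\theta(1+aq)^{-1}da$ is convex. Jensen's inequality with weights $q_j$ gives (\ref{eq:jensen}). Whatever the mean of $\xi$, we have $E\exp(-\theta|\xi|^2/2)\le\prod_j(1+\theta q_j)^{-1/2}$. For $\varepsilon=\psi(z/r)$ and $\theta=r(1/\varepsilon-1)$, Markov's inequality yields
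$$P(|\xi|^2\le\varepsilon)\le e^{\theta\varepsilon/2}(1+\theta/r)^{-r/2}=e^{-r(\varepsilon-1-\log\varepsilon)/2}=e^{-z}.$$
\end{proof}

For $z\in\mathbb R^{nK}$, let $\Pi$ be the projector which centres a vector within each of the $n$ strata obtained by sorting $z$. Ordered stratification on $z$ has $\Sigma=K\Pi$. Its design effect, defined as in (\ref{eq:L}), is at most $K/(K-1)$. The variance of the estimated total of $z$ is $K^2\omega(z)$, where $\omega(z)=|\Pi z|^2/K$ is the sum of the $n$ within-stratum variances.

\begin{lem}\label{lem:strata}
If $z$ has independent standard normal coordinates, then $E\,\omega(z)\to0$ as $n\to\infty$, uniformly in $K$.
\end{lem}

\begin{proof}
Write $z_i=\Phi^{-1}(A_i)=g(\zeta_i)$, where the $A_i$ are uniform and $\zeta_i=\log A_i-\log(1-A_i)$. The derivative $g'$ is the function $\Phi(1-\Phi)/\Phi'$ evaluated at $g$. It is bounded and tends to zero at $\pm\infty$.

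By the representation of R\'enyi (1953), the spacing $\zeta_{(j+1)}-\zeta_{(j)}$ is the sum of two exponential variables with means $1/j$ and $1/(nK-j)$. Its $L^4$ norm is therefore $O(1/j)$ for $j\le2nK/3$. Let $n\ge3$. By symmetry, it is enough to consider the strata of rank $h\le(n+1)/2$. For $(h-1)K<i\le hK$, the $L^4$ norm of $\zeta_{(hK)}-\zeta_{(i)}$ is $O(1/h)$ if $h\ge2$, and $O\{1+\log(K/i)\}$ if $h=1$. The variance $s_h^2$ of $\zeta$ within stratum $h$ is at most the average of the squares of these differences. Hence $\{E(s_h^4)\}^{1/2}=O(h^{-2})$.

Let $\ell_h$ be the supremum of $g'$ on $(-\infty,\zeta_{(hK)}]$. The variance of $z$ within stratum $h$ is at most $\ell_h^2s_h^2$, whose expectation is $O(h^{-2})\{E(\ell_h^4)\}^{1/2}$. For fixed $h$, we have $E(A_{(hK)})\le h/n\to0$, so that $E(\ell_h^4)\to0$ uniformly in $K$. Dominated convergence in $h$ ends the proof.
\end{proof}

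\subsection*{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:small}}

As in Maurey's empirical method (Pisier, 1981), we replace each design by a finite list of samples drawn from it. Put $H_M=h_M+t$ and $H_D=h_D+t$. Each subset of $U_M$ of size $n_M$ determines a unit vector $e=x/|x|$, and each subset of $U_D$ of size $n_D$ determines a unit vector $f=y/|y|$. These vectors do not depend on $Y$, since the inclusion probabilities are fixed.

For a list of $a$ subsets of $U_M$ and $b$ subsets of $U_D$, with repetitions allowed, define
$$Q=\frac1{ab\,\sigma_E^2}\sum_{i\le a}\sum_{k\le b}(e_i^\top Yf_k)^2,\qquad
\frac1r=\Big\{\frac1{a^2}\sum_{i,j\le a}(e_i^\top e_j)^2\Big\}\Big\{\frac1{b^2}\sum_{k,l\le b}(f_k^\top f_l)^2\Big\}.$$
Given the row and column effects in (\ref{eq:model}), $Q$ is the squared norm of a Gaussian vector. Its covariance is the Kronecker product of the two Gram matrices divided by $ab$, which has trace $1$ and squared Frobenius norm $1/r$. By Lemma~\ref{lem:tail}, the inequality
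\begin{equation}\label{eq:list}
Q\ge\psi\{(aH_M+bH_D)/r\}
\end{equation}
fails with probability at most $e^{-aH_M-bH_D}$. There are $e^{ah_M+bh_D}$ lists. Therefore (\ref{eq:list}) holds for all lists and all $a,b\ge1$, outside an event of probability at most $\sum_{a,b\ge1}e^{-t(a+b)}=(e^t-1)^{-2}$.

Fix $Y$ outside this event, and any two designs. Draw the members of the list independently, from the distributions $p_M(s)|x(s)|^2/\tr\Sigma_M$ and $p_D(s)|y(s)|^2/\tr\Sigma_D$. Then $E(e_ie_i^\top)=\Sigma_M/\tr\Sigma_M$, and similarly for $f_k$. It follows that
$$E(Q)=\frac{V_3}{v_0},\qquad E\Big(\frac1r\Big)=\frac1{ab}\Big(1+\frac{a-1}{\nu_M}\Big)\Big(1+\frac{b-1}{\nu_D}\Big).$$
Since $\psi$ is convex, (\ref{eq:list}) gives
$$\frac{V_3}{v_0}\ge\psi\left\{\Big(\frac{H_M}b+\frac{H_D}a\Big)\Big(1+\frac{a-1}{\nu_M}\Big)\Big(1+\frac{b-1}{\nu_D}\Big)\right\}.$$
Let $\alpha^3=H_M/\nu_D$ and $\beta^3=H_D/\nu_M$, and choose $a=\lceil\nu_M\beta/\alpha\rceil$ and $b=\lceil\nu_D\alpha/\beta\rceil$. The argument of $\psi$ is then at most
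$$(\alpha^2\beta+\alpha\beta^2)(1+\beta/\alpha)(1+\alpha/\beta)=(\alpha+\beta)^3,$$
which proves the theorem.

For the corollary, take $t=\min(h_M,h_D)\ge\log\min(N_M,N_D)$, which tends to infinity. By (\ref{eq:nu}), $\beta^3\le2n_D\log(eK_D)/(K_M-1)\to0$ uniformly over the designs, and similarly $\alpha\to0$. \qed

\subsection*{Proof of Proposition \ref{prop:bal}}

We use three classical results.
\begin{itemize}
\item \emph{Minimax theorem} (Sion, 1958). For a continuous convex-concave function on a product of two compact convex sets, the minimum and the maximum may be interchanged.
\item \emph{Sudakov's inequality} (Ledoux and Talagrand, 1991, Chapter 3). If $\Gamma$ is a standard normal vector, a bounded set $\mathcal C$ has an $a$-net whose cardinality has logarithm at most $c\,a^{-2}(E\sup_{C\in\mathcal C}\langle\Gamma,C\rangle)^2$, with $c$ universal.
\item \emph{Transportation inequality} (Talagrand, 1996). If the law of $X$ has relative entropy $\mathcal E$ with respect to the standard normal law, then $X$ can be coupled with a standard normal vector $\tilde X$ so that $E|X-\tilde X|^2\le2\mathcal E$.
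\end{itemize}

Fix $\varepsilon<1$ with $\psi(\lambda)<\varepsilon<\psi(\lambda)+\delta$, and $\tau$ with $(\varepsilon-1-\log\varepsilon)/2<\tau<\lambda$. Put $\eta=1-\varepsilon$ and $\theta=1/\varepsilon-1$. Note that $d\to\infty$ and $d/R\to0$, so that $\|G\|=O_P(\sqrt R)$. Define
$$T=T(G)=(G^\top G-dI)/R.$$
For any design $p$ on $\mathcal S$, we have $\tr B(p)=R$, and therefore
\begin{equation}\label{eq:TB}
d^{-1}E_p|Gu_s|^2=1+d^{-1}\langle T,B(p)\rangle.
\end{equation}
A direct calculation gives $E(T)=0$ and $E\|T\|_F^2=d(1+1/R)$. As $G^\top G$ has rank at most $d$, we also have $\|T\|_F\ge\|G\|_F^2/(R\sqrt d)-d/\sqrt R=\{1+o_P(1)\}\sqrt d$. Together these facts imply
\begin{equation}\label{eq:T}
\|T\|_F^2/d\to1\quad\text{in }L^1.
\end{equation}

\paragraph{Step 1: a weight function.}
Let $w_0(z)=\varepsilon^{-d/2}\exp(-\theta|z|^2/2)$ be the density of $\mathcal N(0,\varepsilon I_d)$ with respect to $\mathcal N(0,I_d)$, and let $w=w_0\,1\{w_0\le e^{\tau d}\}$. This function is bounded and radial, so its Hermite expansion has the form
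$$w(z)=a_0+a_1(|z|^2-d)+w_2(z),$$
where $w_2$ contains only even degrees, from $4$ upwards. Under $\mathcal N(0,\varepsilon I_d)$, $|z|^2/d\to\varepsilon$ in $L^1$ and $d^{-1}\log w_0(z)\to(\varepsilon-1-\log\varepsilon)/2<\tau$ in probability. Hence, with expectations taken under $\mathcal N(0,I_d)$,
$$a_0=E(w)\to1,\qquad a_1=\frac{E\{w(z)(|z|^2-d)\}}{2d}\to-\frac\eta2.$$

For unit vectors with $u^\top u'=\alpha$, let $\varphi(\alpha)=E\{w(Gu)w(Gu')\}$. Then $\varphi(\alpha)=\sum_{j\ge0}c_j\alpha^{2j}$, where $c_j\ge0$ is the squared norm of the component of $w$ of degree $2j$. With $\kappa=1/(1+\alpha^2)$, we have $w\le w_0^\kappa e^{(1-\kappa)\tau d}$ and
$$E\{w_0^\kappa(Gu)\,w_0^\kappa(Gu')\}=\left[\frac{\varepsilon^{-2\kappa}}{\{1+\kappa\theta(1+\alpha)\}\{1+\kappa\theta(1-\alpha)\}}\right]^{d/2}\le1.$$
The last inequality is (\ref{eq:jensen}) for $q_j=(1\pm\alpha)/2$ and $r=2\kappa$, with $2\kappa\theta$ in place of $\theta$. Consequently
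$$\varphi(\alpha)\le\exp\Big(\frac{2\tau d\alpha^2}{1+\alpha^2}\Big)\le\bar\varphi(\alpha):=\exp\{\tau d\min(2\alpha^2,|\alpha|)\}.$$
We deduce that, for $k=1,2$,
\begin{equation}\label{eq:rem}
\sum_{j\ge k}c_j\alpha^{2j}\le e^{2\tau}(d\alpha^2)^k\,\bar\varphi(\alpha).
\end{equation}
This is clear if $d\alpha^2>1$. Otherwise the sum is at most $(d\alpha^2)^k\varphi(d^{-1/2})$, and $\varphi(d^{-1/2})\le e^{2\tau}$.

\paragraph{Step 2: the overlap of two samples.}
Let now $\alpha=u_s^\top u_{s'}$, with $s$ and $s'$ drawn independently from $p_0$. Then $\alpha=(J-n/K)/\{n(1-1/K)\}$, where $J$ is binomial with parameters $n$ and $1/K$. We have $E(\alpha^2)=1/R$. Since $n/K\to\infty$, the moments of the standardized binomial variable $\sqrt R\,\alpha$ converge to those of the standard normal law.

Let $\chi(z)=(1+z)\log(1+z)-z$. Bennett's inequality gives
$$P(|\alpha|\ge a)\le2\exp[-(n/K)\,\chi\{(K-1)a\}].$$
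As $\chi(z)/z$ increases and $\chi(z)/z^2$ decreases, $\chi(cz)\ge\min(c^2,c)\chi(z)$ for all $c\ge0$. Taking $c=2a$ and $z=(K-1)/2$, we obtain
$$\frac nK\chi\{(K-1)a\}\ge\frac{2n}K\chi\Big(\frac{K-1}2\Big)\min(2a^2,a)=\{\lambda+o(1)\}\,d\min(2a^2,a),$$
where the $o(1)$ term does not depend on $a$. Because $\tau<\lambda$, some power of $\bar\varphi(\alpha)$ of order larger than one has bounded expectation. H\"older's inequality yields, for each fixed $k$,
\begin{equation}\label{eq:mom}
E\{\alpha^{2k}\bar\varphi(\alpha)\}=O(R^{-k}).
\end{equation}

\paragraph{Step 3: a first design.}
Put
$$Z=E_{p_0}\{w(Gu_s)\},\qquad M=E_{p_0}\{w(Gu_s)(Ru_su_s^\top-I)\}.$$
By (\ref{eq:rem}) and (\ref{eq:mom}), the variance of $Z$ is $E\{\varphi(\alpha)-c_0\}=O(d/R)$. Hence $Z\to1$ in probability.

Write $M=a_1M_1+M_2$, where $M_1$ and $M_2$ are defined like $M$, with $|z|^2-d$ and $w_2(z)$ in place of $w(z)$. The constant $a_0$ contributes nothing, since $B(p_0)=I$. We have $\langle Ru_su_s^\top-I,Ru_{s'}u_{s'}^\top-I\rangle=R^2\alpha^2-R$. Using (\ref{eq:rem}) and (\ref{eq:mom}) again,
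$$E\|M_2\|_F^2\le R^2E\Big(\alpha^2\sum_{j\ge2}c_j\alpha^{2j}\Big)=O(d^2/R)=o(d).$$
Next, $E\{(|Gu|^2-d)(G^\top G-dI)\}=2d\,uu^\top$ for any unit vector $u$. This gives
$$E\|M_1\|_F^2=2d\,E\{\alpha^2(R^2\alpha^2-R)\}=\{4+o(1)\}d,\qquad E\langle M_1,T\rangle=2d(1-1/R).$$
Hence $E\|M_1-2T\|_F^2=o(d)$, and so $E\|M+\eta T\|_F^2=o(d)$.

Define $p_G(s)=w(Gu_s)p_0(s)/Z$ if $Z\ge1/2$, and $p_G=p_0$ otherwise. Thus $B(p_G)-I$ equals $M/Z$ in the first case and $0$ in the second. Write
\begin{equation}\label{eq:Xi}
B(p_G)=I-\eta T(G)+\Xi(G).
\end{equation}
In both cases, $\|\Xi\|_F\le2\|M+\eta T\|_F+\|T\|_F\min(1,2|Z-1|)$. In view of (\ref{eq:T}), there is a positive sequence $\gamma\to0$ such that
\begin{equation}\label{eq:gamma}
E\|\Xi\|_F^2\le\gamma^2d.
\end{equation}
The permutations of units within strata act transitively on $\mathcal S$ and orthogonally on $H$, so they preserve the law of $G$. The average of $p_G$ over $G$ is therefore $p_0$, which implies
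\begin{equation}\label{eq:sym}
E\{\Xi(G)\}=0,\qquad E\{m(p_G)\}=0.
\end{equation}

\paragraph{Step 4: control of the operator norm.}
Let
$$F(G)=\min_p\Big[\|B(p)\|-1+R^4|m(p)|+\big\{d^{-1}\langle T(G),B(p)\rangle+\eta\big\}_+\Big],$$
where $p$ ranges over all designs on $\mathcal S$. Note that $\|B(p)\|\ge1$. We show that $E\{F(G)\}\to0$.

Let $\mathcal C$ be the set of positive semi-definite $R\times R$ matrices with trace $1$. By the minimax theorem,
$$F(G)=\max_{C\in\mathcal C,\ |e|\le1}\ \min_p\Big[\langle C,B(p)\rangle-1+R^4e^\top m(p)+\big\{d^{-1}\langle T(G),B(p)\rangle+\eta\big\}_+\Big].$$
Choose $(C,e)$ in a countable dense set, as a measurable function of $G$, so that this maximum is attained within $1/R$.

The pair $(C,e)$ can be described with much less information than $G$ contains. For a standard normal $R\times R$ matrix $\Gamma$, we have $E\sup_{C\in\mathcal C}\langle\Gamma,C\rangle\le E\|\Gamma\|\le2\sqrt R$. By Sudakov's inequality, $\mathcal C$ has a $(\gamma d)^{-1/2}$-net in Frobenius norm with log-cardinality $O(\gamma dR)$. The unit ball has an $R^{-5}$-net with log-cardinality $O(R\log R)$. Both quantities are $o(dR)$. Let $(C',e')$ be points of these nets nearest to $(C,e)$.

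Given a value of $(C',e')$ of probability $q$, the law of $G$ has relative entropy $\log(1/q)$ with respect to the standard normal law. We apply the transportation inequality for each such value. The entropy of $(C',e')$ being $o(dR)$, we obtain a standard normal matrix $\tilde G$, \emph{independent of} $(C',e')$, with
\begin{equation}\label{eq:transport}
E\|G-\tilde G\|_F^2=o(dR).
\end{equation}
We bound the inner minimum by its value at $\tilde p=p_{\tilde G}$, and write $\tilde T=T(\tilde G)$ and $\tilde\Xi=\Xi(\tilde G)$. There are three terms.

First, $-\langle C,\tilde T\rangle\le d/R$, and $E\langle C',\tilde\Xi\rangle=0$ by independence and (\ref{eq:sym}). From (\ref{eq:Xi}) and (\ref{eq:gamma}),
$$E\langle C,B(\tilde p)\rangle-1\le d/R+E\langle C-C',\tilde\Xi\rangle\le d/R+\sqrt\gamma.$$
Second, for the same reason and since $|m(\tilde p)|\le1$,
$$R^4E\{e^\top m(\tilde p)\}=R^4E\{(e-e')^\top m(\tilde p)\}\le1/R.$$
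Third,
\begin{equation}\label{eq:third}
\langle T,B(\tilde p)\rangle+\eta d=\tr T+\eta(d-\|T\|_F^2)+\eta\langle T,T-\tilde T\rangle+\langle T,\tilde\Xi\rangle.
\end{equation}
By (\ref{eq:transport}), $\|T-\tilde T\|_F\le(\|G\|+\|\tilde G\|)\|G-\tilde G\|_F/R=o_P(\sqrt d)$. By (\ref{eq:T}), $\|T-\tilde T\|_F^2/d$ is uniformly integrable, so its expectation tends to zero. Also, $E\{(\tr T)^2\}=2d/R$. With (\ref{eq:T}), (\ref{eq:gamma}) and the Cauchy-Schwarz inequality, each term on the right of (\ref{eq:third}) is $o(d)$ in $L^1$. Adding the three bounds gives $E\{F(G)\}\to0$.

\paragraph{Step 5: exact inclusion probabilities.}
Suppose that $F(G)\le1$. Let $p$ attain the minimum in $F(G)$, and let $\pi_k$ be its inclusion probabilities. Then $|\pi_k-1/K|\le\sqrt n\,R^{-4}$. The numbers $1/K-(R^2-1)(\pi_k-1/K)$ are non-negative and sum to one in each stratum, so they are the inclusion probabilities of some design $p'$ on $\mathcal S$. The mixture $\bar p=(1-R^{-2})p+R^{-2}p'$ has $m(\bar p)=0$. Since $\|B(p')\|\le R$, and by (\ref{eq:TB}),
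$$\|B(\bar p)\|\le1+F(G)+\frac1R,\qquad\frac{E_{\bar p}|Gu_s|^2}d\le\varepsilon+F(G)+\frac{\|G\|^2}{dR^2}.$$
As $F(G)\to0$ in probability and $\varepsilon<\psi(\lambda)+\delta$, the proposition follows. \qed

\subsection*{Proof of Theorem \ref{thm:sharp}}

\paragraph{Lower bound.}
We may suppose that $\lambda<\infty$. Apply Theorem~\ref{thm:lower} with $t=\min(n_M,n_D)$. By (\ref{eq:nu}), uniformly over the designs,
$$\frac{h_M+t}{\nu_D}\le\{1+o(1)\}\rho L_D,\qquad\frac{h_D+t}{\nu_M}\le\{1+o(1)\}\rho L_M.$$
Since $L_M,L_D\ge1$ and $L_ML_D\le L$, we have $L_M^{1/3}+L_D^{1/3}\le1+L^{1/3}$. The argument of $\psi$ in (\ref{eq:lower}) is thus at most $\{1+o(1)\}\rho(1+L^{1/3})^3$, which tends to $\lambda$.

\paragraph{The marginal terms.}
Stratify the maternities by sorting the row means of $Y$, and the days by sorting the column means. Let $\Pi_M$ and $\Pi_D$ be the within-stratum centring projectors. Up to a common shift, the row means are independent normal variables with variance $\sigma_M^2+\sigma_E^2/N_D$, and similarly for the column means. Under (H1), both $N_D^2K_M^2$ and $N_M^2K_D^2$ are $O(v_0)$. Lemma~\ref{lem:strata} therefore gives
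\begin{equation}\label{eq:margins}
E_m\{K_M|\Pi_MY\one|^2\}=o(v_0),\qquad E_m\{K_D|\Pi_DY^\top\one|^2\}=o(v_0).
\end{equation}
The restriction of the bilinear form $W$ to $\one^\perp\times\one^\perp$ is independent of the row and column means of $Y$. Given the strata, its matrix in any orthonormal bases is standard normal.

\paragraph{Upper bound for $\lambda=0$.}
Cross the two ordered stratifications. Then $L(p)\le2$ eventually, and $V_M+V_D=o_P(v_0)$ by (\ref{eq:margins}). The ratio $V_3/v_0$ is a chi-square variable divided by its number of degrees of freedom $(N_M-n_M)(N_D-n_D)$, so it tends to one in probability.

\paragraph{Upper bound for $0<\lambda<\infty$.}
Passing to subsequences and exchanging the dimensions if needed, we may suppose that $\rho=n_D(\log K_D)/N_M$. Fix $\delta>0$ and let $\ell=\lfloor L/(1+2\delta)\rfloor$. Then $\ell\to\infty$ and $\ell=O(K_M)=o(n_M)$.

Label the maternities of each stratum from $1$ to $K_M$ by independent uniform permutations, which are then kept fixed. Divide the strata into $g=\lceil n_M/\ell\rceil$ groups of at most $\ell$ strata. The design $p_M$ draws one label uniformly and independently in each group, and selects the maternities of the group which carry it. This design is self-weighting. A group of $\ell'$ strata contributes to $\Sigma_M$ a diagonal block equal to $\ell'K_M$ times a projector of rank $K_M-1$. Hence
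$$\Sigma_M\preceq\ell K_MP,\qquad L_M\le\frac{\ell K_M}{K_M-1},$$
where $P$ is a projector of rank $d=g(K_M-1)$ with $P\one=0$. We have $\ell d\sim n_M(K_M-1)$, so that $n_D(\log K_D)/d\to\lambda'=\lambda/(1+2\delta)$.

Let $H$ be the range of $\Pi_D$, and let $G$ be the matrix of $u\mapsto PWu$ in orthonormal bases of $H$ and of the range of $P$. Given the strata and the labels, $G$ is standard normal. With probability tending to one, Proposition~\ref{prop:bal} provides a self-weighting design $p_D$ such that
$$\Sigma_D\preceq(1+\delta)K_D\Pi_D,\qquad E_{p_D}|Gu_s|^2\le\{\psi(\lambda')+\delta\}d.$$
Here we used $y=\sqrt{N_D(K_D-1)}\,u_s$, so that $\Sigma_D=K_DB(p_D)$ on $H$. For the product design, eventually,
$$L(p)\le\frac{\ell(1+\delta)K_MK_D}{(K_M-1)(K_D-1)}\le L.$$
Moreover,
$$V_3=\sigma_E^2E_{p_D}(y^\top W^\top\Sigma_MWy)\le\sigma_E^2\,\ell K_MN_D(K_D-1)E_{p_D}|Gu_s|^2\le\{\psi(\lambda')+\delta+o(1)\}v_0.$$
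The bound on $\Sigma_D$ and (\ref{eq:margins}) give $V_D=o_P(v_0)$. The average of $\Sigma_M$ over the labellings is $K_M\Pi_M$, so (\ref{eq:margins}) and Markov's inequality give $V_M=o_P(v_0)$. Since $\delta$ is arbitrary and $\psi$ is continuous, the upper bound follows.

\paragraph{Upper bound for $\lambda=\infty$.}
For every finite $\lambda'>0$, we eventually have $V^*(L)\le V^*(\lambda'/\rho)$. It remains to let $\lambda'\to\infty$. \qed

\subsection*{Proof of Theorem \ref{thm:dep}}

Given $S_M$, the design for the days is self-weighting. Let $\Sigma_D(S_M)$ be the conditional covariance of $y$. For any array $X$, conditioning on $S_M$ gives
\begin{equation}\label{eq:cond}
V_{p^\dagger}(\hat t_X)=K_M|\Pi_MX\one|^2+E_p\{(\one+x)^\top X\,\Sigma_D(S_M)\,X^\top(\one+x)\}.
\end{equation}
The matrix $\Sigma_D(S_M)$ is at most $K_D/(K_D-1)$ times its value under simple random sampling. So (\ref{eq:cond}) is at most $K_D/(K_D-1)$ times the variance under the product of $p_M$ and simple random sampling. The bound on $L(p^\dagger)$ now follows from (\ref{eq:L}).

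Take $X=Y$. The first term of (\ref{eq:cond}) has expectation $o(v_0)$ by (\ref{eq:margins}), which only requires (H1). The second term equals $N_M^2K_D^2E_p\{\omega(z)\}$. The distribution of $S_M$ depends on $Y$ only through the centred row means, and these are independent of the array obtained by centring each row of $Y$. Given $S_M$, the vector $z$ is thus distributed, up to a common shift, as a normal sample with variance $\sigma_D^2+\sigma_E^2/n_M$. By Lemma~\ref{lem:strata}, the second term has expectation $o(N_M^2K_D^2)=o(v_0)$.

For the two-stage design, the first term is the same. The second is $K_MK_D^2\sum_{i\in U_M}\omega\{(Y_{ik})_{k\in U_D}\}$, whose expectation is $o(N_MK_MK_D^2)=o(v_0)$ by Lemma~\ref{lem:strata}. \qed

\end{document}
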